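# An elementary proof of the uniform in bandwidth functional limit law for the local empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Varron (2008) showed that Mason's functional limit law for the local empirical process holds almost surely and uniformly over an interval of bandwidths. We give a short, self-contained proof of this theorem. Averaging the kernels over the cells of a grid does not increase their uniform covering numbers, and this reduces the theorem to a statement about the numbers of observations in finitely many neighbouring cells. The proof uses no large deviation principle, no Gaussian approximation and no form of Talagrand's inequality. The bandwidth sequences need not be monotone.

**AMS subject classifications:** Primary 60F15, 60F17; secondary 62G07.

**Keywords and phrases:** Local empirical process, functional limit law, uniformity in bandwidth, histogram.

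## 1. Introduction and statement of main results

### 1.1. Introduction

Let $Z_1,Z_2,\ldots$ be independent random vectors in $\mathbb R^d$ with common law $P$. For bounded Borel functions $\phi$ and $K$, write $P\phi:=\int\phi\,dP$ and
$$T_n(\phi):=\sum_{i=1}^n\big(\phi(Z_i)-P\phi\big),\qquad K_{h,z}(x):=K\Big(\frac{x-z}{h^{1/d}}\Big).$$
The local empirical process at $z$ with bandwidth $h$ is the map $K\mapsto G_n(K,h,z):=T_n(K_{h,z})$.

Stute (1982) found the exact size of the largest increment of the uniform empirical process, and Deheuvels and Mason (1992) described the shapes that the increments take. Building on Einmahl and Mason (2000), Mason (2004) extended this description to any dimension and to classes of kernels. Varron (2008) then made it uniform in $h$. We first recall the setting of the last two papers.

Fix a compact set $H\subset\mathbb R^d$ with nonempty interior and a class $\mathcal G$ of Borel functions. Put
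$$\mathcal F:=\{K_{h,z}:\ K\in\mathcal G,\ h>0,\ z\in\mathbb R^d\}.$$
Let $\mathcal N(r,\mathcal F)$ be the supremum, over all probability measures $\rho$ on $\mathbb R^d$, of the number of $L_2(\rho)$ balls of radius $r$ needed to cover $\mathcal F$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\lambda$ for the inner product and norm of $L_2(\lambda)$, where $\lambda$ is Lebesgue measure. The assumptions, with Varron's labels, are as follows.

- **(Hf)** $P$ has a density $f$, which is continuous and positive on a neighbourhood of $H$.
- **(HK1)** Uniformly in $K\in\mathcal G$, $\|K-K(\cdot+x)\|_\lambda\to0$ as $x\to0$, and $\|K-K(t\,\cdot)\|_\lambda\to0$ as $t\to1$.
- **(HK2)** $|K|\le1$ for every $K\in\mathcal G$.
- **(HK3)** Every $K\in\mathcal G$ vanishes outside $[0,1]^d$.
- **(HK4)** For some $C_0,v_0>0$, $\mathcal N(r,\mathcal F)\le C_0r^{-v_0}$ for all $0<r<1$.
- **(HK5)** $\mathcal F$ is pointwise separable: it has a countable subclass such that every member of $\mathcal F$ is the pointwise limit of a sequence from that subclass.

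The Csörgő–Révész–Stute (CRS) conditions on a sequence $(h_n)$ in $(0,1)$ are
$$h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad \frac{nh_n}{\log n}\to\infty,\qquad\frac{\log(1/h_n)}{\log\log n}\to\infty .$$
For $g\in L_2(\lambda)$ and $K\in\mathcal G$, let $\Psi_g(K):=\langle g,K\rangle$. The normalised process and its limit set are
$$L_n(K,h,z):=\frac{G_n(K,h,z)}{\sqrt{2f(z)nh\log(1/h)}},\qquad\mathbb K:=\{\Psi_g:\ \|g\|_\lambda\le1\}.$$
Mason and Varron restrict $g$ to the closed span of $\mathcal G$, which gives the same set by orthogonal projection. The supremum norm over $\mathcal G$ is denoted by $\|\cdot\|_{\mathcal G}$.

**Theorem** (Varron, 2008). *Assume (Hf) and (HK1)–(HK5). If $(h_n)$ and $(\mathfrak h_n)$ satisfy the CRS conditions and $\mathfrak h_n>2h_n$, then almost surely*
$$\sup_{h_n\le h\le\mathfrak h_n}\ \sup_{z\in H}\ \inf_{\Psi\in\mathbb K}\|L_n(\cdot,h,z)-\Psi\|_{\mathcal G}\to0$$
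*and, for every $\Psi\in\mathbb K$,*
$$\sup_{h_n\le h\le\mathfrak h_n}\ \inf_{z\in H}\|L_n(\cdot,h,z)-\Psi\|_{\mathcal G}\to0 .$$

The proofs of Mason and Varron go through a uniform large deviation principle in the space of bounded functions on $\mathcal G$. That principle rests on the criteria of Arcones (2003, 2004), the Gaussian approximation of Zaitsev (1987), the inequality of Talagrand (1994) and a moment bound of Einmahl and Mason (2000).

We know of no simpler proof of the full theorem in later work. Varron and Van Keilegom (2011) obtain exact scalar rates for regression-type estimators, again by way of Talagrand's inequality. Deheuvels and Ouadah (2013) prove uniform in bandwidth functional laws in probability; see Deheuvels (2019) for the multivariate case. Portier (2026) gives an elementary deviation inequality for VC-subgraph classes. It has $\log n$ in place of $\log(1/h)$, which is too large here when $\log(1/h)=o(\log n)$.

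We state the result in §1.2. Two tools are proved in §2.1, and the theorem is deduced from them in §2.2 and §2.3.

### 1.2. Statement of the result

The following statement contains Varron's theorem.

**Theorem 1.** *Assume (Hf) and (HK2)–(HK5). Let $0<h_n\le\mathfrak h_n<1$ satisfy*
$$\frac{nh_n}{\log n}\to\infty,\qquad\frac{\log(1/\mathfrak h_n)}{\log\log n}\to\infty.\tag{1}$$
*Then, almost surely,*
$$(i)\quad\lim_{n\to\infty}\ \sup_{h_n\le h\le\mathfrak h_n}\ \sup_{z\in H}\ \inf_{\Psi\in\mathbb K}\|L_n(\cdot,h,z)-\Psi\|_{\mathcal G}=0,$$
$$(ii)\quad\lim_{n\to\infty}\ \sup_{h_n\le h\le\mathfrak h_n}\ \sup_{\Psi\in\mathbb K}\ \inf_{z\in H}\|L_n(\cdot,h,z)-\Psi\|_{\mathcal G}=0.$$

**Sketch of the proof.** Fix a large integer $m$ and cut $\mathbb R^d$ into cells of volume about $e^{-m}h$.

- We replace $K_{h,z}$ by its averages on the cells. The remainders obey the bound (HK4) with constants that do not depend on the grid. A single maximal inequality therefore shows that their contribution is small, for all $K$, $h$ and $z$ at once.
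- What is left of $L_n(\cdot,h,z)$ is, up to $o(1)$, the functional $\Psi_{\hat g}$, where $\hat g$ is the centred and rescaled histogram near $z$. Its coordinates in an orthonormal system form a vector $\xi$ of standardised cell counts, of fixed dimension.
- The vectors $\xi$ asymptotically stay in the Euclidean unit ball, by Chernoff's method, and they fill that ball, by Stirling's formula. These two facts give (i) and (ii).

The usual consequence for the kernel estimator $f_n(K,h,z):=(nh)^{-1}\sum_{i\le n}K_{h,z}(Z_i)$ follows at once (compare Corollary 1.1 of Varron (2008)).

**Corollary 1.1.** *Under the assumptions of Theorem 1, almost surely, for every $K\in\mathcal G$ and either sign,*
$$\sup_{z\in H}\frac{\pm\sqrt{nh}\,\big(f_n(K,h,z)-\mathbb Ef_n(K,h,z)\big)}{\sqrt{2f(z)\log(1/h)}}\longrightarrow\|K\|_\lambda\quad\text{uniformly in }h\in[h_n,\mathfrak h_n].$$

*Proof.* The ratio equals $\pm L_n(K,h,z)$, and $\sup_{\Psi\in\mathbb K}\pm\Psi(K)=\|K\|_\lambda$. □

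*Remark 1.* The individual devices have precedents.

- Reducing a functional law to a Euclidean ball goes back to Strassen (1964) and Finkelstein (1971).
- Projection on step functions is used for strong approximation by Koltchinskii (1994), Rio (1994) and Cattaneo and Yu (2024).
- That averaging preserves uniform covering bounds is known from Nolan and Pollard (1987) and Ghosal, Sen and van der Vaart (2000).
- Proposition 2.1 is a known type of bound. We prove it by applying, to a moment of high order, the self-bounding argument used for the first moment by Giné and Koltchinskii (2006) and van der Vaart and Wellner (2011).
- Scalar exponential bounds for the outer estimate, and poissonisation on disjoint windows for the inner one, are standard; see Deheuvels and Mason (1992) and Einmahl and Mason (2000). Summation over geometric scales of bandwidth is as in Einmahl and Mason (2005) and Varron (2008).

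Our contribution is to combine them so that the sharp constant is needed only for cell counts.

## 2. Proof of Theorem 1

### 2.1. The main tools

Write $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$. Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent symmetric signs, independent of the sample. We use three textbook inequalities.

- *Doob:* $\mathbb P(\max_{k\le n}X_k>x)\le\mathbb EX_n/x$ for a nonnegative submartingale $(X_k)$ and $x>0$.
- *Khintchine:* $\|\sum_{i\le n}\varepsilon_ia_i\|_p\le(p\sum_{i\le n}a_i^2)^{1/2}$ for real $a_i$ and $p\ge2$.
- *Symmetrisation:* for a finite class $\mathcal E$ of bounded Borel functions and $p\ge1$,
$$\Big\|\max_{\phi\in\mathcal E}|T_n(\phi)|\Big\|_p\le2\,\Big\|\max_{\phi\in\mathcal E}\Big|\sum_{i\le n}\varepsilon_i\phi(Z_i)\Big|\Big\|_p$$
(van der Vaart and Wellner (1996), Lemma 2.3.1).

#### 2.1.1. A maximal inequality

**Proposition 2.1.** *Let $\mathcal D$ be a pointwise separable class of Borel functions bounded by $1$, with $\mathcal N(r,\mathcal D)\le C_0r^{-v_0}$ for $0<r<1$. There is a constant $A$, depending only on $C_0$ and $v_0$, such that*
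$$\mathbb P\Big(\max_{k\le n}\ \sup_{\phi\in\mathcal D,\ P|\phi|<u}|T_k(\phi)|>A\sqrt{nup}\Big)\le e^{-p}$$
*whenever $\max(2,2v_0)\le p\le nu$ and $e^{-p}\le u\le1$.*

*Proof.* By dominated convergence, the supremum is unchanged if $\mathcal D$ is replaced by its countable subclass. It is therefore enough to treat finitely many $\phi\in\mathcal D$ with $P|\phi|<u$. Let $\mathcal E$ consist of these functions and their absolute values, and put
$$W_k:=\max_{\phi\in\mathcal E}|T_k(\phi)|,\qquad\sigma^2:=u+W_n/n .$$
If $P_n$ is the empirical measure, then $P_n\phi^2\le P_n|\phi|\le\sigma^2$ for every $\phi\in\mathcal E$.

Fix the sample and measure distances in $L_2(P_n)$. Every point of $\mathcal E$ is within $\sigma$ of $\mathcal E_0:=\{0\}$. Since the absolute value is a contraction, $\mathcal E$ is covered by at most $2C_0r^{-v_0}$ balls of radius $r$. For $l\ge1$, take $r=2^{-l-1}e^{-p/2}\le2^{-l-1}\sigma$, and choose a point of $\mathcal E$ in each ball that meets $\mathcal E$. This gives a $2^{-l}\sigma$-net $\mathcal E_l\subset\mathcal E$. As $p\ge\max(2,2v_0)$,
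$$(\#\mathcal E_l)^{1/p}\le(2C_0)^{1/p}e^{v_0/2}\,2^{(l+1)v_0/p}\le A_12^{l/2},$$
where $A_1$ depends only on $C_0$ and $v_0$.

Join each point of $\mathcal E_l$ to a nearest point of $\mathcal E_{l-1}$, and call their difference a link. These links have length at most $2^{1-l}\sigma$. Since $\mathcal E$ is finite, each of its members agrees on the sample with a point of $\mathcal E_l$ for $l$ large. It thus agrees with a sum of links, at most one for each $l$.

The $L_p$ norm of a maximum of $q$ variables is at most $q^{1/p}$ times the largest of their norms. Khintchine's inequality therefore gives
$$\Big(\mathbb E_\varepsilon\max_{\phi\in\mathcal E}\Big|\sum_{i\le n}\varepsilon_i\phi(Z_i)\Big|^p\Big)^{1/p}\le\sum_{l\ge1}A_12^{l/2}\,2^{1-l}\sigma\sqrt{np}\le5A_1\sigma\sqrt{np}.$$
Put $A_2:=100A_1^2$. By symmetrisation and $\|\sigma\|_p^2\le\|\sigma^2\|_p$,
$$\|W_n\|_p^2\le A_2\,p\,\big(nu+\|W_n\|_p\big).$$
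Since $p\le nu$, the finite number $x:=\|W_n\|_p/\sqrt{nup}$ satisfies $x^2\le A_2(1+x)$, so $x\le A_2+1$. Doob's inequality for the submartingale $(W_k^p)$ gives the result with $A:=e(A_2+1)$. □

#### 2.1.2. A limit law for cell counts

Fix an integer $m\ge1$. The *cells of level* $j$ are the cubes $e^{-j/d}(\mathbf k+[0,1)^d)$, $\mathbf k\in\mathbb Z^d$, which have volume $e^{-j}$. The *level of a bandwidth* $h$ is
$$j:=\lfloor\log(1/h)\rfloor+m,\qquad\text{so that}\qquad h\le e^{m-j}<eh.\tag{2}$$
Let $\mathcal J_n$ be the set of levels of the bandwidths in $[h_n,\mathfrak h_n]$.

Put $M:=\lceil e^{m/d}\rceil+1$ and $D:=M^d$. If $z$ lies in the cell of level $j$ with index $\mathbf k$, its *block* consists of the cells $Q_1,\ldots,Q_D$ with indices in $\mathbf k+\{0,\ldots,M-1\}^d$, in lexicographic order. By (2), the block covers $z+h^{1/d}[0,1]^d$ for every $h$ of level $j$. As $z$ ranges over $H$, only $O(e^j)$ blocks of level $j$ occur.

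From now on, asymptotic statements as $n\to\infty$ are for fixed $m$, and are uniform in $z\in H$, in $h\in[h_n,\mathfrak h_n]$ and in the corresponding level $j\in\mathcal J_n$. By (1) and (2), $e^j=o(n/\log n)$. Hence $j\le\log n$ for large $n$, and
$$\frac{ne^{-j}}{j}\to\infty,\qquad\frac{j}{\log\log n}\to\infty,\qquad j\sim\log(1/h),\qquad P(Q_a)\sim f(z)e^{-j}.\tag{3}$$
The last relation holds because, on a compact neighbourhood of $H$, the density is uniformly continuous and satisfies $1/\beta\le f\le\beta$ for some constant $\beta$.

We need the following form of the Borel–Cantelli lemma. Given $\gamma>1$, let $\bar n$ be the least integer of the form $\lfloor\gamma^k\rfloor$ that is at least $n$. Then $n\le\bar n\le\gamma n$.

**Lemma 2.1.** *Let $E(N,j)$ be events such that $\mathbb P(E(\bar n,j))=O(e^{-cj})$ for some $c>0$, uniformly in $j\in\mathcal J_n$. Then almost surely, for all large $n$, none of the events $E(\bar n,j)$, $j\in\mathcal J_n$, occurs.*

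*Proof.* If $\bar n=\lfloor\gamma^k\rfloor$ and $n$ is large, then (3) gives $j\ge(2/c)\log k$ for all $j\in\mathcal J_n$. Counting each pair $(\bar n,j)$ once, the probabilities are summable, because
$$\sum_{k\ge1}\ \sum_{j\ge(2/c)\log k}e^{-cj}<\infty .\qquad\square$$

Define the vector of standardised counts in the block of $z$, and the set of grid points in $H$, by
$$\xi_n(j,z):=\Big(\frac{T_n(1_{Q_a})}{\sqrt{2njP(Q_a)}}\Big)_{a\le D}\in\mathbb R^D,\qquad H_j:=H\cap e^{-j/d}\mathbb Z^d .$$
Let $|\cdot|$ denote the Euclidean norm.

**Proposition 2.2.** *Almost surely,*
$$\limsup_{n\to\infty}\ \max_{j\in\mathcal J_n}\ \sup_{z\in H}|\xi_n(j,z)|\le1,\tag{4}$$
$$\lim_{n\to\infty}\ \max_{j\in\mathcal J_n}\ \sup_{|y|\le1}\ \min_{z\in H_j}|\xi_n(j,z)-y|=0.\tag{5}$$

*Proof of (4).* Fix $\gamma>1$ and a unit vector $\theta\in\mathbb R^D$. For a given block, let $\phi:=\sum_a\theta_aP(Q_a)^{-1/2}1_{Q_a}$. Then
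$$P\phi^2=1,\qquad\sup|\phi|=O(e^{j/2}),\qquad\theta\cdot\xi_n(j,z)=T_n(\phi)/\sqrt{2nj}.$$
Put $t:=\sqrt{2j/\bar n}$. By (3), $t\sup|\phi|\to0$. So, for large $n$,
$$\log Pe^{t(\phi-P\phi)}\le P\big(e^{t\phi}-1-t\phi\big)\le\gamma t^2/2 .$$
Doob's inequality for $(e^{tT_k(\phi)})_k$ gives
$$\mathbb P\Big(\max_{k\le\bar n}T_k(\phi)>\gamma\sqrt{2\bar nj}\Big)\le e^{\gamma j-2\gamma j}=e^{-\gamma j}.$$
The union of these events over the $O(e^j)$ blocks has probability $O(e^{-(\gamma-1)j})$. By Lemma 2.1, almost surely, $\theta\cdot\xi_n(j,z)\le\gamma^{3/2}$ for all large $n$, all $j\in\mathcal J_n$ and all $z\in H$.

Apply this to a finite set of unit vectors $\theta$ such that $|x|\le\gamma\max_\theta\theta\cdot x$ on $\mathbb R^D$. The left side of (4) is then at most $\gamma^{5/2}$. Let $\gamma\downarrow1$ along a sequence.

*Proof of (5).* The closed unit ball has arbitrarily fine finite nets contained in its interior. It therefore suffices to treat one fixed $y$ with $|y|<1$.

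Let $\eta$ be a Poisson variable with mean $n$, independent of the sample, and let $\nu(Q):=\#\{i\le\eta:Z_i\in Q\}$. For disjoint cells, these counts are independent Poisson variables with means $nP(Q)$. Call a block *good* if
$$\big|\nu(Q_a)-\mu_a-y_a\sqrt{2j\mu_a}\big|\le\sqrt{\mu_a}\quad\text{for all }a\le D,\qquad\text{where }\mu_a:=nP(Q_a).$$

Fix $a$ and write $\mu=\mu_a$. By (3), $\mu/j\to\infty$. For large $n$, the condition on $\nu(Q_a)$ allows at least $\sqrt\mu$ integer values $k=\mu+s$. Each of them has $s=o(\mu)$ and $s^2/(2\mu)=y_a^2j+o(j)$. Uniformly over these values, Stirling's formula gives
$$\log\frac{e^{-\mu}\mu^k}{k!}=-\tfrac12\log\mu+s-(\mu+s)\log\Big(1+\frac s\mu\Big)+O(1)=-\tfrac12\log\mu-y_a^2j+o(j).$$
Summing the probabilities over $k$ and multiplying over $a$, we find that a block is good with probability at least $e^{-|y|^2j+o(j)}$.

Since $H$ contains a cube, there is $c>0$ such that, for large $j$, at least $ce^j$ points of $H_j$ have pairwise disjoint blocks. By independence, the probability that none of these blocks is good is at most
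$$\exp\big(-c\,e^{(1-|y|^2)j+o(j)}\big).$$
This is at most $n^{-2}$ for large $n$, because $j/\log\log n\to\infty$.

On $\{\eta=n\}$, a good block satisfies $|\xi_n(j,z)-y|\le\sqrt{D/(2j)}$. As $\eta$ is independent of the sample,
$$\mathbb P\Big(\min_{z\in H_j}|\xi_n(j,z)-y|>\sqrt{D/(2j)}\Big)\le\frac{n^{-2}}{\mathbb P(\eta=n)}=O(n^{-3/2}).$$
There are at most $\log n$ levels in $\mathcal J_n$, so the Borel–Cantelli lemma gives (5). □

### 2.2. Proof of part (i) of Theorem 1

#### 2.2.1. Step 1: averaging over cells

A *grid* is a translate of a dilate of the partition $\{\mathbf k+[0,1)^d:\mathbf k\in\mathbb Z^d\}$. Its *averaging operator* $\Pi$ replaces a function, on each cell, by its Lebesgue mean over that cell. We need two facts about such operators.

First, let $\omega_m$ be the supremum of $\|K-\Pi K\|_\lambda$ over all $K\in\mathcal G$ and all grids with cell volume at most $e^{1-m}$. Then
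$$\omega_m\to0\quad\text{as }m\to\infty.\tag{6}$$
Indeed, (HK3) and (HK4), applied to the uniform law on $[0,1]^d$, show that $\mathcal G$ is totally bounded in $L_2(\lambda)$. It can thus be approximated to any accuracy by finitely many continuous, compactly supported functions $g$. For each of these, $\|g-\Pi g\|_\lambda$ tends to $0$ with the cell volume. Since $\Pi$ is a contraction of $L_2(\lambda)$, (6) follows.

Second, let $\Pi_j$ be the averaging operator for the cells of level $j$, and let
$$\mathcal D_j:=\{\tfrac12(\psi-\Pi_j\psi):\ \psi\in\mathcal F\}.$$
This class is bounded by $1$, and it is pointwise separable by (HK5) and dominated convergence. Given a probability measure $\rho$, define another one by $\rho'\psi:=\frac12\rho(\psi+\Pi_j\psi)$. Jensen's inequality gives $(\Pi_j\psi)^2\le\Pi_j(\psi^2)$. Hence, for every bounded Borel function $\psi$,
$$\rho\Big[\Big(\frac{\psi-\Pi_j\psi}{2}\Big)^2\Big]\le\tfrac12\,\rho\big[\psi^2+(\Pi_j\psi)^2\big]\le\rho'(\psi^2).$$
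The linear map $\psi\mapsto\frac12(\psi-\Pi_j\psi)$ is therefore a contraction from $L_2(\rho')$ to $L_2(\rho)$, and
$$\mathcal N(r,\mathcal D_j)\le\mathcal N(r,\mathcal F).\tag{7}$$
So Proposition 2.1 applies to all the classes $\mathcal D_j$ with the same constant $A$.

#### 2.2.2. Step 2: the remainder is small

Fix $m$. Let $h$ have level $j$, and let $z\in H$. Write $\Pi_{h,z}$ for the averaging operator of the grid formed by the cubes $h^{-1/d}(Q-z)$, where $Q$ runs over the cells of level $j$. By (2), these cubes have volume $e^{-j}/h<e^{1-m}\le1$. For $K\in\mathcal G$, put
$$\phi:=\tfrac12(K-\Pi_{h,z}K)_{h,z}=\tfrac12(K_{h,z}-\Pi_jK_{h,z})\in\mathcal D_j .$$
The function $K-\Pi_{h,z}K$ vanishes outside $[-1,2]^d$, so its $L_1(\lambda)$ norm is at most $3^{d/2}\omega_m$. Set
$$\delta_m:=3^{d/2}\beta\omega_m+e^{-m},\qquad u:=\delta_me^{m-j}.$$
For large $n$, a change of variables gives $P|\phi|<\delta_mh\le u$. Also $e^{-j}\le u\le1$ and, by (3), $\max(2,2v_0)\le j\le nu$.

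Take $\gamma=2$, and apply Proposition 2.1 to $\mathcal D_j$ with sample size $\bar n$ and $p=j$. The exceptional event depends only on $(\bar n,j)$ and has probability at most $e^{-j}$. By Lemma 2.1, almost surely, for all large $n$ and all $K$, $h$, $z$,
$$|T_n(\phi)|\le A\sqrt{2nuj}\le A\sqrt{2e\delta_mnhj}.$$
Since $j\sim\log(1/h)$ and $f(z)\ge1/\beta$, we obtain, almost surely,
$$\limsup_{n\to\infty}\ \sup_{h,z}\ \sup_{K\in\mathcal G}\big|L_n(K-\Pi_{h,z}K,h,z)\big|\le\kappa_m:=2A\sqrt{e\beta\delta_m}.\tag{8}$$
By (6), $\kappa_m\to0$ as $m\to\infty$.

#### 2.2.3. Step 3: the histogram

Let $Q_1,\ldots,Q_D$ be the block of $z$, and let $\xi_1,\ldots,\xi_D$ be the coordinates of $\xi_n(j,z)$. Define
$$\chi_a:=\sqrt{he^j}\;1_{h^{-1/d}(Q_a-z)},\qquad\hat g=\hat g_{n,h,z}:=\sum_{a\le D}\xi_a\chi_a .$$
The $\chi_a$ are orthonormal in $L_2(\lambda)$, so $\|\hat g\|_\lambda=|\xi_n(j,z)|$. Their cells cover $[0,1]^d$, so
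$$\Pi_{h,z}K=\sum_{a\le D}\langle K,\chi_a\rangle\chi_a\qquad\text{for }K\in\mathcal G.$$
By (3),
$$L_n(\chi_a,h,z)=\xi_a\Big(\frac{j\,e^jP(Q_a)}{f(z)\log(1/h)}\Big)^{1/2}=(1+o(1))\,\xi_a .$$
Now $\|K\|_\lambda\le1$, and the $\xi_a$ are almost surely bounded by (4). By linearity, $L_n(\Pi_{h,z}K,h,z)=\langle\hat g,K\rangle+o(1)$, uniformly in $K$. Together with (8), this gives, almost surely,
$$\limsup_{n\to\infty}\ \sup_{h,z}\big\|L_n(\cdot,h,z)-\Psi_{\hat g_{n,h,z}}\big\|_{\mathcal G}\le\kappa_m.\tag{9}$$

By the Cauchy–Schwarz inequality,
$$\|\Psi_g-\Psi_{g'}\|_{\mathcal G}\le\|g-g'\|_\lambda\qquad\text{for }g,g'\in L_2(\lambda).\tag{10}$$
The distance from $\Psi_{\hat g}$ to $\mathbb K$ is thus at most $(|\xi_n(j,z)|-1)^+$, which tends to $0$ uniformly by (4). By (9), the upper limit of the expression in (i) is almost surely at most $\kappa_m$. Letting $m\to\infty$ proves (i). □

### 2.3. Proof of part (ii) of Theorem 1

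Fix $m$, let $h$ have level $j$, and restrict $z$ to $H_j$. Then $z$ is the lower corner of its block, so the functions $\chi_a$ and the operator $\Pi_{h,z}$ do not depend on $z$.

Given $g$ with $\|g\|_\lambda\le1$, put $y_a:=\langle g,\chi_a\rangle$ and $g':=\sum_ay_a\chi_a$. By Bessel's inequality, $|y|\le1$. For $K\in\mathcal G$ we have $\langle g',K\rangle=\langle g,\Pi_{h,z}K\rangle$, and hence $\|\Psi_{g'}-\Psi_g\|_{\mathcal G}\le\omega_m$. By (10),
$$\min_{z\in H_j}\big\|\Psi_{\hat g_{n,h,z}}-\Psi_g\big\|_{\mathcal G}\le\min_{z\in H_j}|\xi_n(j,z)-y|+\omega_m .$$
By (5), the minimum on the right tends to $0$ almost surely, uniformly in $h$ and $g$. By (9), the upper limit of the expression in (ii) is almost surely at most $\kappa_m+\omega_m$. Letting $m\to\infty$ proves (ii). □
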